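# Riemannian stochastic gradient descent inherits exponential mixing from its stochastic modified flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite data set, Riemannian stochastic gradient descent (RSGD) is a random composition of finitely many diffeomorphisms. Its law is atomic at all times, and weak error bounds do not decide whether it is ergodic. We give a criterion in terms of the stochastic modified flow. Suppose that the jets of this flow satisfy Hörmander's condition and that its top Lyapunov exponent is non-zero. Then, at fixed temperature and for every small learning rate, RSGD has a unique stationary law, converges to it exponentially fast from every initial point, and this law has a density. The result includes the chaotic regime and needs no convexity, invariant volume or arithmetic assumption. It holds for every random walk on the diffeomorphism group of a closed manifold that is close in law to such a flow.

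## 1. Introduction

Consider the minimization of a finite sum
$$f=\sum_{\xi\in\Xi}\vartheta_\xi f_\xi$$
of smooth losses over a closed, connected Riemannian manifold $M$ of dimension $d$, where $\vartheta$ is a positive probability vector. Stochastic gradient descent is often replaced by a diffusion in order to study its long-time behavior. Gess, Kassing and Rana [GKR] constructed such a model on manifolds, the *Riemannian stochastic modified flow* (RSMF), and bounded its weak error on finite time intervals.

Even a weak error bound that is uniform in time only confines the stationary laws of the algorithm to a neighborhood of that of the diffusion. It does not tell whether the algorithm forgets its initialization. For instance, the walk $x\mapsto x\pm\sqrt\eta$ on $\mathbb R/\mathbb Z$ approximates Brownian motion, but all its orbits are finite if $\sqrt\eta$ is rational. The RSMF contains more information than its one-point motion, because it also describes how the same noise moves different points. We show that this information suffices to prove ergodicity of the algorithm.

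We now fix the setting; further notation is collected in Appendix A. Let $G_\xi$, $\xi\in\Xi$, be smooth vector fields with $\sum_\xi\vartheta_\xi G_\xi=0$. Let $\operatorname{retr}:TM\to M$ be a smooth second order retraction: the curve $t\mapsto\operatorname{retr}_x(tv)$ starts at $x$ with velocity $v$ and zero covariant acceleration. For i.i.d. $\xi_n\sim\vartheta$, define $Z^\eta_0(x)=x$ and
$$Z_n^\eta=\operatorname{retr}_{Z^\eta_{n-1}}\big(-\eta\operatorname{grad}f(Z^\eta_{n-1})+\sqrt\eta\,G_{\xi_n}(Z^\eta_{n-1})\big).\tag{1.1}$$

The main case is $G_\xi=\sqrt\Theta\,\operatorname{grad}(f-f_\xi)$ with a *temperature* $\Theta>0$. For $\eta=\Theta$, (1.1) is ordinary RSGD. Decreasing $\eta$ at fixed $\Theta$ keeps the product of learning rate and gradient variance constant, as in [LMA]. If $f$ is constant, (1.1) is ordinary RSGD with learning rate $\sqrt{\Theta\eta}$.

Up to a drift correction of order $\eta$, the RSMF of (1.1) is
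$$dX_t=-\Big(\operatorname{grad}f+\frac12\sum_\xi\vartheta_\xi\nabla_{G_\xi}G_\xi\Big)(X_t)\,dt+\sum_\xi\sqrt{\vartheta_\xi}\,G_\xi(X_t)\circ dW^\xi_t.\tag{1.2}$$
Let $\mathfrak L$ be the Lie algebra generated by the $G_\xi$. We use the following condition.

> **(H)** For all $x\in M$ and $K\in\mathbb N$, every $K$-jet of a vector field at $x$ is the $K$-jet of an element of $\mathfrak L$.

It holds for generic losses once $|\Xi|>(d+1)^2$, see Proposition 7.1. Under (H), the flow (1.2) has a unique invariant law $\pi_0$ and Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$.

**Theorem 1.1** (see Theorem 5.1). *Assume (H) and $\lambda_1\neq0$. There are $\eta_0,c,C>0$ and $p>1$ such that the following holds for every $0<\eta<\eta_0$.*

1. *The chain (1.1) has a unique stationary law $\pi_\eta$. For all $n\in\mathbb N$ and $g\in C^1(M)$,*
$$\sup_{x\in M}\big|\mathbb E[g(Z_n^\eta(x))]-\pi_\eta(g)\big|\le Ce^{-c\eta n}\|g\|_{C^1}.$$
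2. *The law $\pi_\eta$ has a density with $L^p$-norm at most $C$, and $\|\pi_\eta-\pi_0\|_{\rm TV}\le C\eta^c$.*

The sign of $\lambda_1$ determines how two runs with the same sequence of samples relate to each other.

**Theorem 1.2** (see Theorem 6.1). *Assume (H). On the time scale $t=n\eta$, the Lyapunov exponents of (1.1) converge to $\lambda_1,\dots,\lambda_d$ as $\eta\to0$. Let $\eta$ be small. If $\lambda_1>0$, two runs from distinct points almost surely do not converge to each other. If $\lambda_1<0$ and the two-point motion is bracket generating, they almost surely do.*

Theorem 1.2 is a perturbation argument of classical type. It shows that, for $\lambda_1>0$, Theorem 1.1 cannot come from a synchronous coupling. This case occurs for gradient noise, see Section 7.2. We do not treat $\lambda_1=0$, and our constants depend on the temperature.

The proof of Theorem 1.1 rests on Proposition 4.1. Roughly, if an observable is insensitive to a perturbation at one end of a long random composition, then a *continuously distributed* perturbation may be inserted at the other end. The exponential cost does not depend on the order of the jets involved. Since $\lambda_1\ne0$, a suitable cloud of points is much smaller at one end than at the other. At the small end only few Taylor coefficients of a perturbation matter, and a union bound removes them. At the large end arbitrarily many coefficients matter, and they cause cancellation in oscillating test functions.

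Sections 2 and 3 contain preparatory estimates. Section 4 proves the resampling principle. Sections 5 and 6 prove the two theorems, and Section 7 gives examples.

### 1.1. Overview of the literature

Stochastic modified equations are due to Li, Tai and E [LTE]. Flows that also match the multi-point motion were introduced in [GKK] and extended to manifolds in [GKR]. Under strong convexity, ergodicity of SGD and uniform-in-time weak error bounds are proved in [DDB] and [LW]. Shirokoff and Zaleski [SZ] treat separable non-convex finite sums and show that the diffusion can give the wrong number of stationary laws. For the two-point arguments behind Theorem 1.2, see [BS, FGS].

Without contraction, stationary laws of finitely supported random walks are the subject of measure rigidity. On homogeneous spaces they were classified in [BQ], and quantitative equidistribution was obtained in [BFLM, BH]. For diffeomorphisms, [BRH, BEFR] give classification results without rates. DeWitt and Dolgopyat [DD] prove exponential mixing with respect to an invariant volume.

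The closest dissipative result that we know is due to Brown, Lee, Obata and Ruan [BLOR]. It concerns perturbations of volume preserving Anosov maps of $\mathbb T^2$ with common cone fields. They show that ergodic stationary laws are atomic or absolutely continuous, and they prove equidistribution without a rate. Theorem 5.1 gives a rate from every point, in every dimension, without an invariant volume or uniform hyperbolicity.

Criteria for absolute continuity in affine contracting systems, such as that of Kittle and Kogler [KK], involve the separation of distinct compositions and are verified by arithmetic. No separation is needed here.

Several ingredients have precedents. Lemma 3.3 is a special case of the Hölder regularity theorem of Gorodetski, Kleptsyn and Monakov [GKM], for which we give a short proof. The volume contraction in Lemma 3.1 is Baxendale's relative entropy argument [Bax]. Starting from a small positive dimension follows the strategy of [BFLM]. Rapaport [Rap] used Taylor polynomials of high degree to study self-conformal measures. The use of high moments to exploit limited independence is familiar from Vinogradov's method and from Raz's extractor [Raz].

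## 2. Approximations of a Stochastic Flow

Let $\operatorname{Diff}_0(M)$ be the identity component of the diffeomorphism group, with the $C^\infty$-topology. Let $\|\varphi\|_k$ be the maximum of $2$ and the supremum norms of the derivatives of $\varphi$ and $\varphi^{-1}$ of orders $1,\dots,k$. The chain rule gives
$$\|\varphi_n\circ\dots\circ\varphi_1\|_2\le\prod_{j\le n}\|\varphi_j\|_2^3.\tag{2.1}$$
Let $\mu_0$ be the law of the time-one map of (1.2).

**Definition 2.1.** A family $(\mu_\eta)$ of laws on $\operatorname{Diff}_0(M)$ *approximates* $\mu_0$ if $\mu_\eta\to\mu_0$ weakly as $\eta\to0$ and
$$\sup_\eta\int\|\varphi\|_k\,d\mu_\eta<\infty\qquad\text{for every }k.\tag{2.2}$$

**Lemma 2.2.** *For small $\eta$, the laws of the maps $x\mapsto Z^\eta_{\lfloor1/\eta\rfloor}(x)$ approximate $\mu_0$.*

*Proof.* Embed $M$ in a Euclidean space. One step of (1.1) and its inverse depend smoothly on $\sqrt\eta$. They extend to compactly supported perturbations $\operatorname{id}\pm\sqrt\eta\,G_\xi+\eta R^\pm_{\xi,\eta}$ of the identity, with $R^\pm_{\xi,\eta}$ bounded in every $C^k$.

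Let $Y_l$ be the $k$-th derivative of an $l$-fold composition at a point. In the recursion for $Y_l$, the term of order $\sqrt\eta$ is centered. Induction on $k$ therefore gives
$$\mathbb E|Y_{l+1}|^{2q}\le(1+C\eta)\mathbb E|Y_l|^{2q}+C\eta\qquad(q\in\mathbb N,\ l\le1/\eta).$$
Gronwall's inequality and the Sobolev embedding yield (2.2), and hence tightness.

Since the retraction is of second order, for $g\in C^3(M^k)$ we have
$$\mathbb E\,g(Z_1^\eta(x_1),\dots,Z_1^\eta(x_k))=g(x)+\eta\mathcal A_kg(x)+O(\eta^{3/2}\|g\|_{C^3}),\tag{2.3}$$
where $\mathcal A_k$ generates the $k$-point motion of (1.2). Thus all $k$-point motions converge [SV, Chapter 11], which identifies the limit as $\mu_0$. ∎

In Sections 3–6 we assume (H) and fix an arbitrary approximating family. We take i.i.d. $\varphi_j\sim\mu_\eta$ and write
$$\Phi_n=\varphi_n\circ\dots\circ\varphi_1,\qquad P_\eta g=\mathbb E[g\circ\varphi_1].$$
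We use three standard facts.

* **(F1)** The inverse of the time-one map of a Stratonovich equation on $M$ has the law of the time-one map of the equation with negated coefficients [Kun]. Hence results that only use (H) also apply to $\Phi_n^{-1}$, with its own exponents.
* **(F2)** Consider a non-explosive diffusion with smooth coefficients and generator $\mathcal A$ whose noise fields are bracket generating. Then $\mathcal A$ and $\partial_t-\mathcal A^*$ are hypoelliptic, and there is a transition density that is smooth in all variables. On a connected manifold the transition laws have full support. On a closed connected manifold the density is positive, so the diffusion is uniformly exponentially ergodic with a smooth positive invariant density. These are consequences of Hörmander's theorem and the support theorem, see [IK].
* **(F3)** Weak convergence is uniform over uniformly bounded, equicontinuous families of test functions.

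## 3. Growth of Derivatives

Put $\lambda=\lambda_1$, $\lambda^+=\max(\lambda,0)$ and $\Lambda_k=\lambda_1+\dots+\lambda_k$.

**Lemma 3.1.** *For every $\varepsilon>0$ there are $s_0,C,\eta_0>0$ such that, for $0\le\eta<\eta_0$, $|s|\le s_0$, $n\in\mathbb N$ and every decomposable unit $k$-vector $w$ on $M$,*
$$\mathbb E\exp\big(s(\log|D\Phi_nw|-n\Lambda_k)\big)\le Ce^{|s|\varepsilon n}.$$
*Moreover, $\Lambda_d<0$.*

*Proof.* By (H) with $K=1$, fact (F2) applies to the diffusion induced on the bundle of $k$-planes. For $\eta=0$, the quantity $\tau^{-1}\mathbb E\log|D\Phi_\tau w|$ therefore converges to a constant $\Lambda_k'$, uniformly in $w$. Fix a large $\tau$. By (F3) and (2.2), this quantity is within $\varepsilon/2$ of $\Lambda_k'$ for all $w$ and all small $\eta$.

The variable $\log|D\Phi_\tau w|$ has a uniformly bounded exponential moment. For small $|s|$, it follows that
$$\mathbb E\exp\big(s(\log|D\Phi_\tau w|-\tau\Lambda_k')\big)\le1+|s|\varepsilon\tau/2+C_\tau s^2\le e^{|s|\varepsilon\tau}.$$
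Iteration proves the estimate with $\Lambda_k'$. Applying it with $\eta=0$ to a basis of $k$-vectors shows that $\Lambda'_k$ is the growth rate of the $k$-th exterior power of $D\Phi_n$. Hence $\Lambda_k'=\Lambda_k$.

Let $p_0$ be the density of $\pi_0$, let $\varphi\sim\mu_0$, and put
$$Y(x)=p_0(\varphi x)\operatorname{Jac}\varphi(x)/p_0(x).$$
Then $\int Y\,d\pi_0=1$, and stationarity gives $\Lambda_d=\mathbb E\int\log Y\,d\pi_0$. By Jensen's inequality, $\Lambda_d<0$ unless $Y=1$ almost everywhere. The latter is impossible, since the $1$-jet of $\varphi$ at $x$ has a density by (H) and (F2). ∎

**Lemma 3.2.** *For $K\ge2$ and $\varepsilon>0$ there are $c,C,\eta_0>0$ such that the following holds for $\eta<\eta_0$, $z\in M$ and $n\in\mathbb N$. With probability at least $1-Ce^{-cn}$,*
$$|D\Phi_n|\le e^{(\lambda+\varepsilon)n},\qquad|D^k\Phi_n|\le e^{k(\lambda^++\varepsilon)n}\quad(1\le k\le K)$$
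*on the ball $B(z,e^{-(\lambda^++\varepsilon)n})$.*

*Proof.* We may assume that $n$ is large. Let $\varepsilon'$ be small in terms of $\varepsilon$ and $K$. Write $\Phi_{i,j}=\varphi_j\circ\dots\circ\varphi_{i+1}$ and $z_i=\Phi_iz$. By Lemma 3.1, (2.2) and a union bound, outside an event of probability $Ce^{-cn}$ we have
$$|D\Phi_{i,j}(z_i)|\le e^{\lambda(j-i)+\varepsilon'n},\qquad\|\varphi_j\|_K\le e^{\varepsilon'n}\qquad(i\le j\le n).$$

Work in normal charts at the points $z_i$. For $x$ in the ball put $x_i=\Phi_ix$. We show by induction on $j$ that
$$|D\Phi_{i,j}(x_i)|\le2e^{\lambda(j-i)+\varepsilon'n}.$$
For $l<j$, the induction hypothesis gives $|x_l-z_l|\le2e^{(\varepsilon'-\varepsilon)n}$. Thus $\Delta_l=D\varphi_{l+1}(x_l)-D\varphi_{l+1}(z_l)$ has norm at most $e^{-\varepsilon n/2}$. The induction step follows from
$$D\Phi_{i,j}(x_i)-D\Phi_{i,j}(z_i)=\sum_{l=i}^{j-1}D\Phi_{l+1,j}(z_{l+1})\,\Delta_l\,D\Phi_{i,l}(x_i).$$

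For $k\ge2$, the chain rule gives $D^k\Phi_j(x)=\sum_{l\le j}D\Phi_{l,j}(x_l)R_l$. Here $R_l$ is a sum of terms $D^q\varphi_l(D^{k_1}\Phi_{l-1},\dots,D^{k_q}\Phi_{l-1})$ with $q\ge2$ and $\sum k_i=k$. Induction on $k$ yields $|D^k\Phi_j(x)|\le e^{k\lambda^+j+C_k\varepsilon'n}$. ∎

**Lemma 3.3.** *There are $\kappa\in(0,1)$ and $C,\eta_0>0$ such that, for $\eta<\eta_0$, $0<r<1$ and $m\ge\log(1/r)$,*
$$\sup_{x,y}\mathbb P\big(\operatorname{dist}(\Phi_mx,y)\le r\big)\le Cr^\kappa.$$

*Proof.* By (2.1) and (2.2), there is $L_0\ge1$ such that $\log\operatorname{Jac}\Phi_n^{-1}$ is $e^{L_0n}$-Lipschitz with probability at least $1-e^{-n}$. On this event, $\operatorname{dist}(\Phi_nx,y)\le e^{-L_0n}$ implies
$$\log\operatorname{Jac}\Phi_n(x)+\log\operatorname{Jac}\Phi_n^{-1}(y)\ge-1.$$
By Lemma 3.1 and (F1), both summands are below $-cn$ outside an event of probability $Ce^{-cn}$. Take $n=\lfloor L_0^{-1}\log(1/r)\rfloor$ and condition on the first $m-n$ steps. ∎

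## 4. Resampling of Jets

Fix $K\ge2$. Let $\Gamma$ be the group of $K$-jets of local diffeomorphisms of $\mathbb R^d$ fixing $0$. We identify its elements with polynomial maps and write $\operatorname{Leb}$ for Lebesgue measure on their coefficients. Fix a small closed ball $U\subset\Gamma$ around the identity, such that all $h$ in a neighborhood of $U^{-1}U$ satisfy $|h(w)|\le2|w|$ for $|w|\le1$.

Let $\mathbb F$ be the bundle of $K$-jets at $0$ of local diffeomorphisms from $\mathbb R^d$ to $M$. It is a principal $\Gamma$-bundle, with $\Gamma$ acting on the right. Diffeomorphisms of $M$ act on the left, and the two actions commute. Let $\mathbb K\subset\mathbb F$ be the compact set of jets of normal charts, so that $\mathbb F=\mathbb K\Gamma$.

Choose a $\Gamma$-invariant Riemannian metric on $\mathbb F$, with distance $d_{\mathbb F}$ and volume $dv$. Since the action is cocompact, this metric is complete and has bounded geometry.

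**Proposition 4.1.** *There are $c,C,\eta_0>0$ and, for $\eta<\eta_0$, events $\Omega_n$ with $\mathbb P(\Omega_n^c)\le e^{-cn}$, such that for all $u\in\mathbb K$ and all closed $\mathcal B\subset\mathbb F$,*
$$\mathbb P(\Omega_n,\ \Phi_nu\in\mathcal B)\le Ce^{2n}\sup_{v\in\mathbb F}\operatorname{Leb}\{h\in U:d_{\mathbb F}(vh,\mathcal B)<1\}.$$

The constants $c,C,\eta_0$ depend on $K$, but the factor $e^{2n}$ does not. The event $\Omega_n$ depends neither on $u$ nor on $\mathcal B$.

*Proof. Step 1: displacement and transition density.* Put $\ell(\varphi)=\sup_ud_{\mathbb F}(u,\varphi u)$. We claim that
$$\ell(\varphi)\le C\log\|\varphi\|_K.\tag{4.1}$$
By invariance we may take $u\in\mathbb K$. Then $\varphi u=u'j$, where $u'\in\mathbb K$ lies in the component of $u$ and $j\in\Gamma$ preserves orientation. The coefficients of $j^{\pm1}$ are at most $\|\varphi\|_K^C$.

Use the polar decomposition for the linear part of $j$, and conjugate its non-linear part by a dilation. This writes $j$ as a product of at most $C\log\|\varphi\|_K$ elements $j_i$ of a fixed compact subset of the identity component. By invariance, $d_{\mathbb F}(u',u'j)\le\sum_id_{\mathbb F}(u',u'j_i)$, which proves (4.1).

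The space $T_u\mathbb F$ is the space of $K$-jets of vector fields at the base point of $u$. Thus (H) says that the lifts of the $G_\xi$ to $\mathbb F$ are bracket generating. By (F2), for $\varphi\sim\mu_0$ the frame $\varphi u$ has a continuous, $\Gamma$-invariant density $q(u,v)$.

This density is bounded. Indeed, by invariance we may assume $v\in\mathbb K$. Solutions of the hypoelliptic forward equation are locally bounded by a constant times their local $L^1$-norm in space and time.

*Step 2: a comparison kernel.* Choose $b,c_0>0$ such that $S(u,v)=c_0e^{-b\,d_{\mathbb F}(u,v)}$ satisfies $\int S(u,v)\,dv\le1$. For $R\ge1$, let $\chi:[0,\infty]\to[0,1]$ be continuous, equal to $1$ on $[0,R]$ and to $0$ beyond $R+1$. Define
$$Q(u,v)=\chi(d_{\mathbb F}(u,v))\,q(u,v)+S(u,v).$$
This kernel is $\Gamma$-invariant, has mass at most $2$, and satisfies $S\le Q\le Ce^{bR}S$.

Let $\mathcal C$ be the set of functions $\psi=QF$ with $F\ge0$ bounded and measurable. Every $\psi\in\mathcal C$ satisfies the Harnack inequality
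$$\psi(u')\le Ce^{bR}e^{b\,d_{\mathbb F}(u,u')}\psi(u),\tag{4.2}$$
with $C$ independent of $R$. Averaging the second point over a unit ball gives
$$\psi(u')\le Ce^{bR}e^{b\,d_{\mathbb F}(u,u')}S\psi(u).\tag{4.3}$$

Put $W(\varphi)=1$ if $\ell(\varphi)\le R$, and $W(\varphi)=e^{3b\ell(\varphi)}$ otherwise. Let
$$\Omega_n=\Big\{\prod_{j\le n}W(\varphi_j)\le e^n\Big\}.$$
By (4.1) there is $s>0$, independent of $R$, with $W^s\le\|\varphi\|_K^{1/2}$. By (2.2), $\mathbb EW^s\le e^{s/2}$ for large $R$, and then $\mathbb P(\Omega_n^c)\le e^{-sn/2}$. Fix such an $R$, large enough that (4.3) also gives
$$\psi(\varphi u)\le\tfrac12W(\varphi)\,S\psi(u)\qquad\text{if }\ell(\varphi)>R.\tag{4.4}$$

*Step 3: one step of the walk.* We claim that, for small $\eta$,
$$\mathbb E\big[\psi(\varphi_1u)/W(\varphi_1)\big]\le Q\psi(u)\qquad(\psi\in\mathcal C,\ u\in\mathbb F).\tag{4.5}$$
By invariance, assume $u\in\mathbb K$. For $u',u''$ within distance $R+2$ of $u$, we have $|Q(u',v)-Q(u'',v)|\le o(1)S(u,v)$ as $d_{\mathbb F}(u',u'')\to0$, uniformly in $u$ and $v$. Hence the functions
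$$\varphi\mapsto\chi(d_{\mathbb F}(u,\varphi u))\,\psi(\varphi u)/\psi(u),\qquad u\in\mathbb K,\quad0\ne\psi\in\mathcal C,$$
are uniformly bounded and equicontinuous. By (F3),
$$\mathbb E\big[\mathbf 1_{\{\ell(\varphi_1)\le R\}}\psi(\varphi_1u)\big]\le(Q-S)\psi(u)+o(1)\psi(u)\qquad(\eta\to0).$$
By (4.3), the last term is at most $\frac12S\psi(u)$ for small $\eta$. Together with (4.4), this proves (4.5).

*Step 4: iteration.* Let $F$ be the indicator of $\{d_{\mathbb F}(\cdot,\mathcal B)<1\}$. Then $QF\ge c$ on $\mathcal B$, so iterating (4.5) gives
$$\mathbb P(\Omega_n,\ \Phi_nu\in\mathcal B)\le Ce^nQ^{n+1}F(u).$$
For $u\in\mathbb K$ and $h\in U$, the distance $d_{\mathbb F}(u,uh)$ is bounded. By (4.2) and invariance,
$$Q^{n+1}F(u)\le CQ^{n+1}F(uh)=C\int Q^{n+1}(u,v)F(vh)\,dv.$$
Average over $h\in U$ and use that $Q^{n+1}$ has mass at most $2^{n+1}$. ∎

The next lemma bounds the Lebesgue measure that appears in Proposition 4.1.

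**Lemma 4.2.** *Let $N\ge2$, $K\ge2N$, $0<\gamma\le1/4$ and $r,\delta,\delta_0\in(0,1)$, with $\delta^{2N}\ge r^{1/4}$. Let $\sigma_1,\dots,\sigma_N$ be probability measures on $B(0,\delta_0)\subset\mathbb R^d$ whose supports have mutual distance at least $\delta$. Assume that*
$$\sigma_i\otimes\sigma_i\{|w-w'|\le r^{1/4}\}\le r^\gamma.$$
*Let $\hat g=\operatorname{div}a+a_0$ on $B(0,2\delta_0)$, with $a,a_0$ smooth, $|\hat g|\le1$ and $|a|,|a_0|\le r^{3/4}$. Then*
$$\operatorname{Leb}\Big\{h\in U^{-1}U:\min_i\Big|\int\hat g\circ h\,d\sigma_i\Big|\ge\tfrac12r^{\gamma/4}\Big\}\le Cr^{\gamma(N-1)/2},$$
*where $C$ depends only on $d$, $K$ and $U$.*

*Proof.* At most one support has distance less than $\delta/2$ from the origin. We relabel so that this is not the case for $i<N$. Let $\zeta\ge0$ be a smooth cutoff on $\Gamma$ that equals $1$ on $U^{-1}U$ and is supported in the neighborhood fixed above. By Markov's inequality, it suffices to prove
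$$\int\zeta(h)\prod_{i<N}\Big(\int\hat g\circ h\,d\sigma_i\Big)^2dh\le Cr^{\gamma(N-1)}.\tag{4.6}$$

Expand the squares and fix points $w_i,w_i'\in\operatorname{supp}\sigma_i$. Let $I=\{i<N:|w_i-w_i'|>r^{1/4}\}$. For $i\in I$, put
$$L_i(w)=\prod_{y}\Big\langle w-y,\frac{w_i-y}{|w_i-y|}\Big\rangle,$$
where $y$ runs through the origin and the $2N-3$ chosen points other than $w_i$. This polynomial has degree at most $K$ and bounded coefficients. It vanishes at each such $y$, and $L_i(w_i)\ge r^{1/4}(\delta/2)^{2N}\ge cr^{1/2}$.

Let $\partial_{i,k}$ denote differentiation with respect to $h$ in the direction $L_ie_k$, and let $a^k$ be the components of $a$. Then
$$\hat g(h(w_i))=a_0(h(w_i))+L_i(w_i)^{-1}\sum_k\partial_{i,k}\big[a^k(h(w_i))\big].$$
The derivative $\partial_{i,k}$ annihilates the values of $h$ at all other chosen points. Integrating by parts for each $i\in I$ therefore puts derivatives only on $\zeta$, and gives
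$$\Big|\int\zeta(h)\prod_{i<N}\hat g(h(w_i))\,\hat g(h(w_i'))\,dh\Big|\le Cr^{|I|/4}.$$
Integration over the points bounds the left side of (4.6) by $C(r^{1/4}+r^\gamma)^{N-1}$. ∎

## 5. Exponential Mixing

We now state the general form of the main result.

**Theorem 5.1.** *Assume (H) and $\lambda_1\neq0$, and let $(\mu_\eta)$ approximate $\mu_0$. There are $\eta_0,c,C>0$ and $p>1$ such that, for $\eta<\eta_0$, the operator $P_\eta$ has a unique stationary law $\pi_\eta$, and*
$$\|P_\eta^ng-\pi_\eta(g)\|_\infty\le Ce^{-cn}\|g\|_{C^1}\qquad(n\in\mathbb N,\ g\in C^1(M)).$$
*The law $\pi_\eta$ has a density with $L^p$-norm at most $C$, and $\pi_\eta\to\pi_0$ in total variation as $\eta\to0$.*

### 5.1. Oscillating test functions

Call $g\in C^\infty(M)$ *$r$-oscillating* if $|g|\le1$, $|\nabla g|\le1/r$, and $g=\operatorname{div}a$ for a smooth vector field with $|a|\le r$. For a diffeomorphism $\Psi$,
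$$g\circ\Psi=\operatorname{div}(\Psi^*a)+\langle\nabla\log\operatorname{Jac}\Psi,\Psi^*a\rangle.\tag{5.1}$$
Both $\Psi^*a$ and the last term are bounded by $C\|\Psi\|_2^3\,r$.

**Proposition 5.2.** *Under the assumptions of Theorem 5.1, there are $c,r_0,\eta_0>0$ such that*
$$\|P_\eta^mg\|_\infty\le r^c$$
*for all $\eta<\eta_0$, $r<r_0$, $m\ge2\log(1/r)$ and all $r$-oscillating $g$.*

*Proof. Step 0: constants.* Take $\kappa$ from Lemma 3.3, and put $\gamma=\kappa/20$ and $L=\lceil2(d+2)/\kappa\rceil$. For integers $A$ and $J$, define $T$, $\rho$ and $t_*$ by
$$r=e^{-AT},\qquad\rho=e^{-T/J},\qquad t_*=\lceil2LT/|\lambda|\rceil.$$
We choose the constants in the following order. All inequalities are required for small $r$.

1. Choose $A$ so large that $e^{2t_*}\le r^{-1}$, that $e^{d(2L+2)T}\le r^{-\kappa/20}$, and that $\mathbb P(\|\Phi_t\|_2>r^{-1/100})\le e^{-T}$ for $t\le t_*$. This is possible by (2.1) and (2.2).
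2. Let $D=d\binom{d+4A}{d}$, the dimension of the space of $4A$-jets of maps $M\to M$ at a given point. Choose $N$ with $\gamma(N-1)/2\ge4D+d+2$.
3. Choose $J$ so large that $\delta:=\rho^{L+1}$ satisfies $\delta^{2N}\ge r^{1/4}$.
4. Put $K=\max(2N,8AJ)$, so that $\rho^{K/2}\le r^4$.
5. Choose $\varepsilon>0$ with $e^{\varepsilon t_*}\le\rho^{-1/8}$.

The numbers $\eta_0$ and $r_0$ are chosen last.

Fix $x\in M$ and let $\sigma$ be the law of $\Phi_{m-t_*}x$. We have to bound $P_\eta^mg(x)=\mathbb E\int g\circ\Phi_{t_*}\,d\sigma$. Since $m-t_*\ge\log(1/r)$, Lemma 3.3 gives
$$\sigma(B(y,r'))\le C(r')^\kappa\qquad(y\in M,\ r'\ge r).\tag{5.2}$$

*Step 1: decomposition of $\sigma$.* Let $\mathcal D_j$ be the Voronoi partition of a maximal $\rho^j/2$-separated set. Its cells have diameter at most $\rho^j$, and a ball of radius $2\rho^j$ meets at most $C$ of them. Let $p_j(y)$ be the $\sigma$-mass of the cell containing $y$. Put $j_0=1$ if $\lambda<0$, and $j_0=2J$ if $\lambda>0$.

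Outside a set of $\sigma$-mass $C\rho$, we have $p_{j_0}\ge\rho^{(d+1)j_0}$. By (5.2), $p_{Lj_0}\le C\rho^{\kappa Lj_0}$ everywhere. Since $\kappa L/2\ge d+2$, every $y$ outside that set admits some $j\in[j_0,Lj_0)$ with
$$p_{j+1}(y)\le\rho^{\kappa/2}p_j(y).$$
Let $E_j$ be the set of points for which $j$ is the first such index.

For $V\in\mathcal D_j$ with $\sigma(V)>0$, put $\sigma_V=\sigma|_{V\cap E_j}/\sigma(V)$ and $s=\rho^j$. The measure $\sigma_V$ has mass at most one, and gives mass at most $\rho^{\kappa/2}$ to every cell of $\mathcal D_{j+1}$. Hence
$$\sigma_V(B(y,2s\rho))\le C\rho^{\kappa/2}\qquad(y\in M).\tag{5.3}$$

Call the non-empty intersections of $V\cap E_j$ with cells of $\mathcal D_{j+2}$ *clusters*, and mark a point in each. In total there are at most $Cr^{-\kappa/20}$ clusters. Discard those of $\sigma$-mass below $r^{\kappa/10}$, which removes mass at most $Cr^{\kappa/20}$. By (5.2), the normalized restriction $\sigma'$ of $\sigma$ to a remaining cluster satisfies
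$$\sigma'(B(y,r^{1/5}))\le r^\gamma\qquad(y\in M).\tag{5.4}$$

To the scale $s$ we associate the time
$$t=\lceil T/|\lambda|\rceil\quad\text{if }\lambda<0,\qquad t=\lfloor\lambda^{-1}\log(\rho/s)\rfloor\quad\text{if }\lambda>0.$$
In both cases,
$$\frac{T}{2|\lambda|}\le t\le t_*,\qquad se^{\lambda^+t}\le\rho,\qquad\min(s,se^{\lambda t})\le\rho e^{-T}.\tag{5.5}$$

*Step 2: separated clusters.* Fix $j$, $V\in\mathcal D_j$ and a diffeomorphism $\Psi$ with $\|\Psi\|_2\le r^{-1/100}$. Take $N$ remaining clusters in $V$ whose marked points $x_1,\dots,x_N$ have mutual distance at least $s\rho$. Let $\sigma_1,\dots,\sigma_N$ be their normalized measures. Call a diffeomorphism $\Phi$ *correlated* if
$$\min_i\Big|\int g\circ\Psi\circ\Phi\,d\sigma_i\Big|\ge r^{\gamma/4}.$$
We claim that
$$\mathbb P(\Phi_t\text{ is correlated})\le Ce^{-cT}.\tag{5.6}$$

Put $z=x_1$. Call $\Phi$ *tame* if it has the following three properties.

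* **(a)** $\|\Phi\|_2\le r^{-1/100}$.
* **(b)** On $B(z,s\rho^{-1/2})$, we have $|D\Phi|\le e^{\lambda t}\rho^{-1/8}$ and $|D^k\Phi|\le(e^{\lambda^+t}\rho^{-1/8})^k$ for $k\le K+1$.
* **(c)** If $\lambda>0$, the images of the $N$ clusters have mutual distance at least $\rho^3$.

The map $\Phi_t$ is tame with probability at least $1-Ce^{-cT}$. Indeed, (a) follows from the choice of $A$, and (b) from Lemma 3.2.

For (c), Lemma 3.1 gives, with the required probability and in the normal chart at $z$,
$$|D\Phi_t(z)(x_i-x_l)|\ge e^{\lambda t}\rho^{1/8}|x_i-x_l|.$$
By (b) and (5.5), the linearization error is at most $Ce^{\lambda t}\rho^{3/4}|x_i-x_l|$. Since $se^{\lambda t}\ge e^{-\lambda}\rho$, the images of the marked points are $c\rho^{17/8}$-separated. The images of the clusters have diameter at most $C\rho^{23/8}$. This gives (c).

We apply Proposition 4.1 forward in time if $\lambda<0$, and backward in time if $\lambda>0$.

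* If $\lambda<0$, put $\Phi^\sharp=\Phi$, and let $u$ be the jet of the normal chart $\iota_z$.
* If $\lambda>0$, put $\Phi^\sharp=\Phi^{-1}$. Fix a point $y$ in an $r$-dense subset of $M$ of cardinality at most $Cr^{-d}$, and let $u$ be the jet of $\iota_y$. In this case we consider only maps with $\operatorname{dist}(\Phi z,y)\le r$.

Let $\mathcal B$ be the closure of the set of frames $\Phi^\sharp u$ with $\Phi$ tame and correlated. In Step 3 we show that, for every $v\in\mathbb F$,
$$\operatorname{Leb}\{h\in U:d_{\mathbb F}(vh,\mathcal B)<1\}\le Cr^{-4D}r^{\gamma(N-1)/2}.\tag{5.7}$$
Recall that $\Omega_t$ does not depend on $y$. Proposition 4.1, fact (F1) and a union bound over $y$ therefore bound the probability that $\Phi_t$ is tame and correlated by
$$e^{-ct}+Cr^{-d}e^{2t}r^{-4D}r^{\gamma(N-1)/2}\le e^{-ct}+Cr.$$
This proves (5.6).

*Step 3: proof of (5.7).* For each $h$ in the set in (5.7), choose a tame and correlated $\Phi_h$ with $d_{\mathbb F}(vh,\Phi_h^\sharp u)<1$. Then
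$$\omega_h=(\Phi_h^\sharp u)\circ(vh)^{-1}$$
is an invertible $K$-jet of a map $M\to M$ at the base point of $v$. It lies in a fixed compact set of invertible jets. Indeed, it is unchanged when both frames are multiplied on the right by the same element of $\Gamma$, and such a multiplication moves $vh$ into $\mathbb K$.

Divide the $h$ into at most $Cr^{-4D}$ classes, in each of which the $4A$-jets of the $\omega_h$ agree up to $r^4$. It suffices to bound the outer measure of each class by $Cr^{\gamma(N-1)/2}$.

Fix $h_*$ in a class and put $\Phi_*=\Phi_{h_*}$. For every $h$ in that class,
$$\Phi_h^\sharp u=\omega\circ(\Phi_*^\sharp u)\circ\tilde h,\qquad\omega=\omega_h\omega_{h_*}^{-1},\quad\tilde h=h_*^{-1}h.\tag{5.8}$$
Represent the jets $\omega^{\pm1}$ by their Taylor polynomials in normal charts. These have bounded coefficients, and their $4A$-jets are $Cr^4$-close to that of the identity. Consequently,
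$$\omega^{\pm1}\text{ moves points within }e^{-T}\text{ of its base point by at most }Cr^4.\tag{5.9}$$

*Suppose that $\lambda<0$.* By (5.8), the maps $\Phi_h\iota_z$ and $\omega\Phi_*\iota_z\tilde h$ have the same $K$-jet at $0$. By (b) and Taylor's theorem, they differ on $\iota_z^{-1}V$ by at most
$$C(s\rho^{-1/8})^{K+1}\le Cr^4.$$
By (b) and (5.5), the image of this set under $\Phi_*\iota_z\tilde h$ lies within $e^{-T}$ of $\Phi_*z$. Hence (5.9) gives
$$\operatorname{dist}\big(\Phi_h\iota_z(w),\Phi_*\iota_z\tilde h(w)\big)\le Cr^4\qquad(w\in\iota_z^{-1}V).$$

The function $g\circ\Psi$ is $r^{-2}$-Lipschitz and $\Phi_h$ is correlated. Therefore $\tilde h$ belongs to the set in Lemma 4.2, for
$$\hat g=g\circ\Psi\circ\Phi_*\circ\iota_z\qquad\text{and the measures }(\iota_z^{-1})_*\sigma_i.$$
The assumptions of that lemma hold by (5.4), by (2.1), (5.1) and (a), and because the clusters have mutual distance at least $s\rho/2\ge\rho^L/2$.

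*Suppose that $\lambda>0$.* By (a), the point $x_0=\Phi_h^{-1}y$ is within $r^{99/100}\le s$ of $z$. Inverting (5.8), we see that
$$\iota_y^{-1}\Phi_h\qquad\text{and}\qquad\tilde h^{-1}\iota_y^{-1}\Phi_*\omega^{-1}$$
have the same $K$-jet at $x_0$. Here $\tilde h^{-1}$ is the polynomial that represents the inverse in $\Gamma$. By (b) and Taylor's theorem, the two maps differ on $V$ by at most
$$C(se^{\lambda t}\rho^{-1/8})^{K+1}\le Cr^4.$$
By (5.5), the set $V$ lies within $e^{-T}$ of $x_0$. Thus (5.9) and (a) give
$$\iota_y^{-1}\Phi_h=\tilde h^{-1}\circ\iota_y^{-1}\Phi_*+O(r^3)\qquad\text{on }V.$$

Therefore $\tilde h^{-1}$ belongs to the set in Lemma 4.2, for
$$\hat g=g\circ\Psi\circ\iota_y\qquad\text{and the measures }(\iota_y^{-1}\Phi_*)_*\sigma_i.$$
These measures are supported in $B(0,\rho^{1/2})$ by (b), and they are $\delta$-separated by (c). By (a), two points whose images are $r^{1/4}$-close are themselves $r^{1/5}$-close. So (5.4) gives the required non-concentration. The assumption on $\hat g$ follows from (5.1).

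The maps $h\mapsto\tilde h^{\pm1}$ distort Lebesgue measure on $U$ by a bounded factor. In both cases, Lemma 4.2 now bounds the outer measure of the class by $Cr^{\gamma(N-1)/2}$. This proves (5.7).

*Step 4: conclusion.* For given $j$, write $\Phi_{t_*}=\Psi\circ\Phi_t$ with $\Psi$ independent of $\Phi_t$. We have $\|\Psi\|_2\le r^{-1/100}$ with probability at least $1-e^{-T}$, and we condition on such a $\Psi$. For $V\in\mathcal D_j$, put
$$Y_V=\sum_{V'}\sigma_V(V')\Big|\int g\circ\Psi\circ\Phi_t\,d\sigma'\Big|,$$
where $V'$ runs through the remaining clusters in $V$ and $\sigma'$ is the normalized measure of $V'$.

Expand $Y_V^N$ as a sum over $N$-tuples of clusters. By (5.3), the tuples whose marked points are not $s\rho$-separated have total weight at most $C\rho^{\kappa/2}$. For every other tuple, the product of the $N$ integrals is at most $r^{\gamma/4}$ unless $\Phi_t$ is correlated. Hence (5.6) gives
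$$(\mathbb EY_V)^N\le\mathbb EY_V^N\le C\rho^{\kappa/2}+r^{\gamma/4}+Ce^{-cT}.$$
Sum the resulting bound on $\mathbb EY_V$ over $V$ with weights $\sigma(V)$, and then over the boundedly many $j$. Adding the discarded masses gives $|P_\eta^mg(x)|\le Ce^{-cT}$. This proves the proposition. ∎

### 5.2. Proof of Theorem 5.1

Let $H_j=\exp(e^{-2j}\Delta)$, where $\Delta$ is the Laplace–Beltrami operator. For bounded $g$, put
$$g_j=(H_{j+1}-H_j)g=-\operatorname{div}\int_{e^{-2j-2}}^{e^{-2j}}\nabla e^{t\Delta}g\,dt.$$
The heat kernel bound $\|\nabla e^{t\Delta}g\|_\infty\le Ct^{-1/2}\|g\|_\infty$ shows that $g_j/(C\|g\|_\infty)$ is $e^{-j}$-oscillating. Proposition 5.2 and (2.2) give, uniformly in small $\eta$,
$$\|P_\eta^{2j}g_j\|_\infty\le Ce^{-cj}\|g\|_\infty,\qquad\|P_\eta^{2j}g_j\|_{C^1}\le Ce^{Cj}\|g\|_\infty.\tag{5.10}$$

Fix $j_1$. By (F2) and (F3), the function $P_\eta^{2j_1}H_{j_1}g-\pi_0(H_{j_1}g)$ satisfies the same two bounds with $j=j_1$, once $\eta$ is small in terms of $j_1$. The constants $c,C$ do not depend on $j_1$. By interpolation there is $\alpha\in(0,1)$, independent of $j_1$ and $\eta$, such that all these functions have $C^\alpha$-norm at most $Ce^{-cj/2}\|g\|_\infty$.

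Let
$$w(n)=\sup\{\operatorname{osc}P_\eta^ng:\|g\|_{C^\alpha}\le1\}.$$
We use the decomposition $g=H_{j_1}g+\sum_{j\ge j_1}g_j$. For $j>n/2$ we use the bound $\|g_j\|_\infty\le Ce^{-\alpha j}\|g\|_{C^\alpha}$. This gives
$$w(n)\le C\sum_{j_1\le j\le n/2}e^{-cj/2}w(n-2j)+Ce^{-\alpha n/2}\qquad(n\ge2j_1).$$
Choose $j_1$ with $C\sum_{j\ge j_1}e^{-cj/4}\le\frac12$, and put $\beta=\min(\alpha/2,c/8)$. By induction, $e^{\beta n}w(n)$ is bounded uniformly in $n$ and small $\eta$. A stationary law exists by compactness. The bound on $w$ gives its uniqueness and the mixing estimate.

By stationarity and (5.10), the function $(H_{j+1}-H_j)\pi_\eta$ has $L^1$-norm at most $Ce^{-cj}$. Its supremum is at most $Ce^{dj}$. These functions are therefore summable in $L^p$ for some $p>1$, which gives the density. Moreover,
$$\|\pi_\eta-H_j\pi_\eta\|_{\rm TV}\le Ce^{-cj}.\tag{5.11}$$
By (F3), every weak limit of $\pi_\eta$ is $P_0$-stationary, and hence equals $\pi_0$. Together with (5.11), this gives convergence in total variation. ∎

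*Proof of Theorem 1.1.* Apply Theorem 5.1 to the family of Lemma 2.2. The chain (1.1) has a stationary law. Every such law is $P_\eta$-stationary and therefore equals $\pi_\eta$. The supremum in part 1 is non-increasing in $n$, so the estimate extends from multiples of $\lfloor1/\eta\rfloor$ to all $n$.

It remains to prove the rate in part 2. Let $|g|\le1$. By (F2), the equation $\mathcal A_1\psi=H_jg-\pi_0(H_jg)$ has a solution with $\|\psi\|_{C^3}\le Ce^{Cj}$. Integrating (2.3) for $\psi$ against $\pi_\eta$ gives
$$|(\pi_\eta-\pi_0)(H_jg)|\le C\sqrt\eta\,e^{Cj}.$$
Combine this with (5.11), which also holds for $\pi_0$, and take $j$ to be a small multiple of $\log(1/\eta)$. ∎

**Remark 5.3.** For each small $\eta$, unique ergodicity, exponential mixing and absolute continuity hold for all tuples of diffeomorphisms in a $C^\infty$-neighborhood of the maps in (1.1). Otherwise there would be $\eta_k\to0$ and exceptional tuples so close to these maps that their $\lfloor1/\eta_k\rfloor$-fold compositions still approximate $\mu_0$. This contradicts Theorem 5.1.

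## 6. Synchronization and Chaos

**Theorem 6.1.** *Assume (H), and let $(\mu_\eta)$ approximate $\mu_0$.*

1. *The Lyapunov exponents of $\mu_\eta$, with respect to any ergodic stationary laws, converge to $\lambda_1,\dots,\lambda_d$.*
2. *If $\lambda_1>0$, there are $s,c,C>0$ such that, for small $\eta$ and all $x\ne y$,*
$$\mathbb E\operatorname{dist}(\Phi_nx,\Phi_ny)^{-s}\le Ce^{-cn}\operatorname{dist}(x,y)^{-s}+C.$$
3. *Suppose that $\lambda_1<0$ and that $\{(V(x),V(y)):V\in\mathfrak L\}=T_xM\times T_yM$ for all $x\ne y$. Then, for small $\eta$ and all $x,y$, the distance $\operatorname{dist}(\Phi_nx,\Phi_ny)$ almost surely tends to zero exponentially fast.*

*Proof.* Part 1 follows from Lemma 3.1 and the Borel–Cantelli lemma, applied to a basis of $k$-vectors.

For the other parts, let $s'$ be small and of sign opposite to $\lambda_1$. By Lemma 3.1, there is $\tau$ with $\mathbb E|D\Phi_\tau w|^{s'}\le1/4$ for all unit vectors $w$ and small $\eta$. Taylor's theorem, (2.1) and (2.2) give $d_0>0$ such that
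$$\mathbb E\operatorname{dist}(\Phi_\tau x,\Phi_\tau y)^{s'}\le\tfrac12\operatorname{dist}(x,y)^{s'}\qquad\text{if }0<\operatorname{dist}(x,y)\le d_0.\tag{6.1}$$
For more distant pairs the left side is bounded. Iteration proves part 2.

If $\lambda_1<0$, then $2^k\operatorname{dist}(\Phi_{k\tau}x,\Phi_{k\tau}y)^{s'}$ is a supermartingale until the distance exceeds $d_0$. Hence pairs that start within a sufficiently small distance $d_1$ converge exponentially with probability at least $1/2$. The intermediate times are controlled by (2.2).

By (F2) on the connected manifold $\{x\ne y\}$, the flow brings every pair within $d_1/2$ with positive probability. By compactness and (F3), the map $\varphi_1$ brings every pair within $d_1$ with probability bounded below. The probability of exponential convergence is thus bounded below over all pairs. By Lévy's zero-one law it equals one. ∎

Theorem 1.2 follows from Lemma 2.2, using Fatou's lemma in part 2.

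## 7. Examples

### 7.1. Generic finite sums

**Proposition 7.1.** *Let $|\Xi|>(d+1)^2$ and fix $f$. Among the tuples $(f_\xi)$ of smooth functions with mean $f$, those for which $G_\xi=\sqrt\Theta\operatorname{grad}(f-f_\xi)$ satisfies (H) form a residual set.*

*Proof.* Fix $K$ and $x$, and let $\mathcal V$ be the space of $K$-jets of vector fields at $x$. We first find functions $F_0,\dots,F_d$ for which the fields
$$(\operatorname{ad}\operatorname{grad}F_0)^j\operatorname{grad}F_i,\qquad1\le i\le d,\quad0\le j<\dim\mathcal V,\tag{7.1}$$
span $\mathcal V$.

In normal coordinates, take $F_0=\frac12\sum_ib_iw_i^2$ with rationally independent $b_i$. The operator $\mathcal L=\operatorname{ad}\operatorname{grad}F_0$ acts on $\mathcal V$ and preserves the filtration by order of vanishing. On the graded pieces it is diagonal, and $w^\alpha\partial_i$ has eigenvalue $(\alpha-e_i)\cdot b$. Each eigenvalue therefore occurs in only one degree, with multiplicity at most $d$.

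Let $\ell$ be a left eigenvector whose eigenvalue $\theta$ occurs in degree $k$. It vanishes on fields of order greater than $k$, and on monomial fields of degree $k$ with other eigenvalues. It is non-zero on some $w^\alpha\partial_i$ with eigenvalue $\theta$. Now
$$\operatorname{grad}w^{\alpha+e_i}=\sum_l(\alpha+e_i)_l\,w^{\alpha+e_i-e_l}\partial_l+O(|w|^{k+1}),$$
and only the term $l=i$ has eigenvalue $\theta$. Thus $\ell$ does not annihilate all gradients.

The left eigenspaces have dimension at most $d$. So, for generic $F_1,\dots,F_d$, no left eigenvector annihilates all of their gradients. The annihilator of the span of (7.1) is invariant under $\mathcal L^*$, which has real spectrum. It contains no eigenvector and is therefore zero.

The failure of (7.1) to span is thus described by the vanishing of a smooth function on a finite jet bundle, which is a non-zero polynomial on every fiber. Locally, its zero set lies in finitely many smooth hypersurfaces. To see this, take at each zero a fiber derivative that vanishes there and has non-zero fiber gradient.

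Simultaneous failure for $d+1$ separate tuples $(F_0,\dots,F_d)$ is therefore confined to submanifolds of codimension $d+1$. By Thom's transversality theorem, a residual set of $(d+1)^2$ functions avoids them at all points of $M$. Intersect these sets over $K$. Finally, any $|\Xi|-1$ of the functions $f-f_\xi$ can be prescribed freely. ∎

On the circle, $\lambda_1=\Lambda_1<0$ by Lemma 3.1. Hence Theorem 1.1 applies to generic sums of at least five losses, at every temperature.

### 7.2. Chaotic gradient noise

Let $M=\mathbb R^d/2\pi\mathbb Z^d$ with $d\ge6$, and let $\Theta=1$. Take the $2^{d+2}$ losses
$$\pm\cos(k\cdot x),\qquad\pm\sin(k\cdot x),\qquad k\in\{-1,1\}^d,$$
with equal weights, so that $f=0$. By Itô's formula, the logarithm of the length of a tangent vector with direction $e$ has drift
$$-\operatorname{Hess}f(e,e)+\frac12\sum_\xi\vartheta_\xi\big(|DG_\xi e|^2-2\langle e,DG_\xi e\rangle^2\big).$$
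For uniform $k$ we have $\mathbb E(k\cdot e)^2=1$ and $\mathbb E(k\cdot e)^4=3-2\sum_ie_i^4$. The drift therefore equals
$$\frac14\Big(d-6+4\sum_ie_i^4\Big)\ge\frac1d.$$

It stays positive under $C^2$-small perturbations of the losses. By Proposition 7.1, generic small perturbations satisfy (H) and $\lambda_1>0$. For these finite sums and every small learning rate, nearby runs with the same samples separate, while the law of each run converges exponentially fast to a single absolutely continuous distribution.

## Appendix A. Notation

A *normal chart* $\iota_z$ is the composition of $\exp_z$ with a linear isometry $\mathbb R^d\to T_zM$, restricted to a ball of fixed small radius. Derivatives of maps are measured in normal charts at the source and target. The $K$-jet of a map at a point is its Taylor expansion up to order $K$, including its value.

We write $\operatorname{Jac}$ for the Riemannian Jacobian, $\operatorname{osc}g=\sup g-\inf g$, and $\Psi^*a=(D\Psi)^{-1}(a\circ\Psi)$. The differential $D\Phi$ acts on $k$-vectors by its exterior power. The constants $c,C>0$ may change from line to line. They never depend on $\eta$, on the number of steps, on the scale $r$, or on points of $M$.

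## References

[Bax] P. Baxendale, Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms, *Probab. Theory Related Fields* 81 (1989).

[BS] P. Baxendale, D. Stroock, Large deviations and stochastic flows of diffeomorphisms, *Probab. Theory Related Fields* 80 (1988).

[BH] T. Bénard, W. He, Multislicing and effective equidistribution for random walks on some homogeneous spaces, preprint, 2024.

[BQ] Y. Benoist, J.-F. Quint, Mesures stationnaires et fermés invariants des espaces homogènes, *Ann. of Math.* 174 (2011).

[BFLM] J. Bourgain, A. Furman, E. Lindenstrauss, S. Mozes, Stationary measures and equidistribution for orbits of nonabelian semigroups on the torus, *J. Amer. Math. Soc.* 24 (2011).

[BEFR] A. Brown, A. Eskin, S. Filip, F. Rodriguez Hertz, Measure rigidity for generalized u-Gibbs states and stationary measures via the factorization method, preprint, 2025.

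[BLOR] A. Brown, H. Lee, D. Obata, Y. Ruan, Absolute continuity of stationary measures, arXiv:2409.18252.

[BRH] A. Brown, F. Rodriguez Hertz, Measure rigidity for random dynamics on surfaces and related skew products, *J. Amer. Math. Soc.* 30 (2017).

[DD] J. DeWitt, D. Dolgopyat, Conservative coexpanding on average diffeomorphisms, preprint, 2025.

[DDB] A. Dieuleveut, A. Durmus, F. Bach, Bridging the gap between constant step size stochastic gradient descent and Markov chains, *Ann. Statist.* 48 (2020).

[FGS] F. Flandoli, B. Gess, M. Scheutzow, Synchronization by noise, *Probab. Theory Related Fields* 168 (2017).

[GKK] B. Gess, S. Kassing, V. Konarovskyi, Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent, *J. Mach. Learn. Res.* 25 (2024).

[GKR] B. Gess, S. Kassing, N. Rana, Stochastic modified flows for Riemannian stochastic gradient descent, arXiv:2402.03467.

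[GKM] A. Gorodetski, V. Kleptsyn, G. Monakov, Hölder regularity of stationary measures, preprint, 2022.

[IK] K. Ichihara, H. Kunita, A classification of the second order degenerate elliptic operators and its probabilistic characterization, *Z. Wahrsch. Verw. Gebiete* 30 (1974).

[KK] S. Kittle, C. Kogler, On absolute continuity of inhomogeneous and contracting on average self-similar measures, arXiv:2409.18936.

[Kun] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, 1990.

[LW] L. Li, Y. Wang, On uniform-in-time diffusion approximation for stochastic gradient descent, arXiv:2207.04922.

[LTE] Q. Li, C. Tai, W. E, Stochastic modified equations and dynamics of stochastic gradient algorithms I, *J. Mach. Learn. Res.* 20 (2019).

[LMA] Z. Li, S. Malladi, S. Arora, On the validity of modeling SGD with stochastic differential equations, *NeurIPS*, 2021.

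[Rap] A. Rapaport, Dimension of self-conformal measures associated to an exponentially separated analytic IFS on $\mathbb R$, arXiv:2412.16753.

[Raz] R. Raz, Extractors with weak random seeds, *STOC*, 2005.

[SZ] D. Shirokoff, P. Zaleski, Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions, arXiv:2409.12243.

[SV] D. Stroock, S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer, 1979.
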